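\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asn}{Assumption}[section]
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\heta}{\widehat\eta}
\newcommand{\sB}{\mathsf B}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sI}{\mathsf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bU}{\mathbf U}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}

\begin{document}

\begin{center}
{\Large\textbf{Multilevel Filtering with a Single Round of Simulation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

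\begin{abstract}
A signal in $\bbR^d$ is observed at discrete times and can be simulated only through a hierarchy of biased approximations. A filter is constructed for which all simulation is done once, before any data arrive, at the cost of one ordinary multilevel Monte Carlo estimate. Each observation then costs $\cO(\eps^{-2d/(d+2)-\delta})$ operations, for any $\delta>0$, whatever the convergence rates of the hierarchy. The mean-square error is $\cO(\eps^2)$, and it is uniform in time and in the data when the signal satisfies a drift condition and has a bounded positive transition density. For the Euler scheme, the cost of $n$ observations falls from the $n\eps^{-5/2}$ of the multilevel particle filter to $\eps^{-2}\log(\eps)^2+n\eps^{-2d/(d+2)-\delta}$. When the simulator and the likelihoods are black boxes, the first term is shown to be optimal up to a constant and the second up to $\delta$.
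\end{abstract}

\section{Introduction}

Stochastic differential equations are usually simulated on a time grid, and the price of a sample grows as the grid is refined. For a single expectation, multilevel Monte Carlo (MLMC) \cite{Giles,Heinrich} avoids much of this price by drawing many coarse samples and few fine corrections. If a correction with step $h$ has variance $\cO(h^\beta)$ and cost $\cO(h^{-\gamma})$, then a mean-square error (MSE) of $\cO(\eps^2)$ is reached at the cost $\cC(\eps)$ of Table~\ref{tab} below.

Jasra, Kamatani, Law and Zhou \cite{JKLZ} brought this idea to filtering. The main theorem on their multilevel particle filter (MLPF) gives an MSE of $C(m,\varphi)\eps^2$ at time $m$. The cost \emph{per observation} is that of MLMC with $\beta$ replaced by $\beta/2$, which is $\eps^{-5/2}$ for the Euler scheme. The growth of $C(m,\varphi)$ in $m$ is not controlled.

Later work has largely aimed at the lost half of the rate. On a fixed horizon it is recovered by weighting whole coupled paths \cite{Chada,SST}. Time-uniform bounds on the asymptotic variance, at or near the Euler rate, are known in one dimension or when transition densities can be evaluated \cite{JY}; see also \cite{BJST}. An antithetic Milstein scheme gives $\eps^{-2}\log(\eps)^2$ per observation at a fixed time \cite{JMO}, and the same order is reported for entropic transport couplings under a propagation of chaos hypothesis \cite{ZJ}. Elliptic diffusions with $C^1_b$ coefficients can now be simulated exactly in finite expected time \cite{BJL}, so that for them a standard particle filter costs $\eps^{-2}$ per observation. All of these methods simulate the signal afresh at each time, and pay at least $\eps^{-2}$ for each observation.

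In this article it is shown that neither is necessary. The cost of $n$ observations is reduced to
\begin{equation}\label{eq:total}
\cO\big(\cC(\eps)+n\,\eps^{-2d/(d+2)-\delta}\big).
\end{equation}
The full rate $\beta$ is retained, the multilevel cost is paid only once, and the recurring cost lies below $\eps^{-2}$ in every dimension. The time-uniform bound holds on the whole of $\bbR^d$. It needs no contractivity of the coupling and no ergodicity of the discretized chains.

The method replaces resampling by projection onto a very coarse grid, of mesh $\eps^\theta$ with $\theta$ small. The projected filter obeys an exact linear recursion with memory. Under the mutation assumption of \cite{JKLZ}, each further step of memory is smaller by a factor $\cO(\eps^\theta)$. A \emph{bounded} number of steps therefore gives accuracy $\eps$, and the required coefficients are expectations over paths of bounded length. One stored multilevel sample of such paths serves at all times.

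Several ingredients are borrowed. Recovering memory kernels from short-time propagators is the transfer tensor method \cite{CC}, a discrete form of the Mori--Zwanzig formalism that is also used in molecular simulation \cite{AJP,LGSWD}. Filters with an offline stage appear in \cite{LJ,LMR,LY,PP}; there the grid or basis is itself refined until it delivers the target accuracy. The online quadrature combines Smolyak's construction \cite{Smolyak} with Monte Carlo correction of a deterministic approximation, as in \cite{Bakhvalov,HeinrichMathe}. The contribution here is the combination of these devices with MLMC, the proof of \eqref{eq:total} with a time-uniform error, and the matching lower bounds.

\section{Set Up}

The signal is a Markov chain $(X_t)_{t=0,1,\dots}$ in $\bbR^d$ with kernel $Q$ and initial law $\mu$. Throughout, $\mu$ has finite moments of all orders. The guiding example is the diffusion
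\begin{equation}\label{eq:sde}
dX_t=a(X_t)\,dt+b(X_t)\,dW_t
\end{equation}
at integer times. The next assumption is used only in Corollary~\ref{cor:euler}.

\begin{asn}[SDE]\label{a:sde}
The coefficients $a,b$ are globally Lipschitz, $bb^T$ is bounded and uniformly positive definite, and $\langle a(x),x\rangle\le C-\lambda_1|x|^2$ for some $C,\lambda_1>0$.
\end{asn}

The data $y_1,y_2,\dots$ are fixed, and $G_t=G(y_t,\cdot)$ is the likelihood at time $t$. It satisfies the condition used in \cite{JKLZ}.

\begin{asn}[Observations]\label{a:g}
There is a $c>1$ such that $c^{-1}\le G_t\le c$ and $|G_t(x)-G_t(x')|\le c|x-x'|$ for all $t,x,x'$.
\end{asn}

With $T_tf=Q(G_tf)$, the filter at time $m$ is
\[
\heta_m(\varphi)=\frac{\mu T_1\cdots T_m\varphi}{\mu T_1\cdots T_m1}.
\]
Let $w(x)=1+|x|$, and for $q\ge0$ put
\[
\|f\|_q=\sup_x\frac{|f(x)|}{w(x)^q},\qquad
\|f\|_{q,1}=\|f\|_q+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|\,(w(x)\vee w(x'))^q}.
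\]
Thus $\|\cdot\|_{0,1}$ is the bounded Lipschitz norm, and $\|fg\|_{q,1}\le\|f\|_{0,1}\|g\|_{q,1}$.

The kernel $Q$ is available through approximations $Q^l$ with step $h_l=2^{-l}$, $l\ge0$. For $l\ge1$ there is a coupled kernel $M^l((x,\bar x),\cdot)$ with marginals $Q^l(x,\cdot)$ and $Q^{l-1}(\bar x,\cdot)$. Unit cost is charged for an arithmetic operation (including integer parts), a memory access, a uniform random number, a draw from $\mu$ or $Q^0$, and a point evaluation of $G_t$ or $\varphi$.

Constants $C$ may change from line to line. They never depend on $\eps$, the level or the data, and they do not depend on time unless this is stated.

\section{The Multilevel Filter}\label{sec:alg}

The first two subsections describe the offline stage, which uses neither the data nor $\varphi$. The third describes the online stage.

\subsection{Multilevel Monte Carlo}

The usual rate conditions are stated with polynomial weights, so that unbounded coefficients are covered.

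\begin{asn}[Rates]\label{a:rates}
There are $\alpha\ge\beta/2>0$, $\gamma>0$ and $\kappa\ge0$ such that, for all $q\ge0$ and $k,r\ge1$, the following hold with $C$ independent of $l,x,f$:
\begin{itemize}
\item[\rm(i)] $Q^lw^q\le Cw^q$ and $\|Q^lf-Qf\|_{q+\kappa}\le Ch_l^\alpha\|f\|_{q,1}$;
\item[\rm(ii)] the chain $(X_k,\bar X_k)$ with kernel $M^l$ started at $(x,x)$ satisfies $\bbE[|X_k-\bar X_k|^r]^{1/r}\le Ch_l^{\beta/2}w(x)^\kappa$;
\item[\rm(iii)] a draw from $M^l$ has cost of order $h_l^{-\gamma}$.
\end{itemize}
\end{asn}

For $\eps\in(0,1/2)$, let $L$ be the least integer with $h_L^\alpha\le\eps$, and make the standard choices
\begin{equation}\label{eq:Nl}
K(\eps)=\sum_{l=0}^Lh_l^{(\beta-\gamma)/2},\qquad
N_l=\big\lceil\eps^{-2}K(\eps)h_l^{(\beta+\gamma)/2}\big\rceil,\qquad
\cC(\eps)=\eps^{-2}K(\eps)^2 .
\end{equation}
Since $h_L^{-\gamma}\le h_L^{-\beta}K(\eps)^2\le C\,\cC(\eps)$, rounding up is harmless, and
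\begin{equation}\label{eq:mlmc}
\sum_{l=0}^Lh_l^\beta/N_l\le\eps^2,\qquad \sum_{l=0}^LN_lh_l^{-\gamma}\le C\,\cC(\eps).
\end{equation}

Fix $0<\delta\le1/(d+2)$ and a number $q_0\ge1$, specified in Section~\ref{sec:theory}. Let $\theta=\delta/(8d+25)$, fix an integer $R\ge6+1/\theta$, and let $R'=2R+d+1+\kappa+q_0$. None of these depends on $\eps$. Define
\[
\Lambda=\lceil\eps^{-\theta}\rceil,\qquad D=\lceil\Lambda^{1/R'}\rceil,\qquad
\sB=[-D-1,D+1]^d,\qquad \sZ=\sB\cap\Lambda^{-1}\mathbb Z^d .
\]
Paths start either from a node $z\in\sZ$ or from $\mu$, and the second option is labelled $*$. Put $\sZ_*=\sZ\cup\{*\}$, $\mu_z=\delta_z$, $\mu_*=\mu$ and $w(*)=1$. Let $p$ be the probability on $\sZ_*$ with $p(*)=1/2$ and $p(z)\propto w(z)^{-d-1}$ on $\sZ$. The following bounds are immediate:
\begin{equation}\label{eq:sizes}
\begin{gathered}
D^{R'}\le C\Lambda,\qquad L+1\le C\Lambda,\qquad \Lambda^{8d+25}\le C\eps^{-\delta},\\
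\#\sZ\le C\Lambda^{d+1},\qquad 1/p(z)\le C\Lambda^dw(z)^{d+1}\le C\Lambda^{d+1}.
\end{gathered}
\end{equation}

Independently for $0\le l\le L$ and $1\le j\le N_l$, draw a label $I^{l,j}\sim p$ and a point $x\sim\mu_{I^{l,j}}$. Then run $R$ steps of $M^l$ from $(x,x)$, obtaining paths $X^{l,j},\bar X^{l,j}\in(\bbR^d)^R$. At level $0$, a single path of $Q^0$ is run instead. This sample is called the \emph{library}. For $i\in\sZ_*$ it defines the signed measure
\[
\widehat\Gamma_i=\frac1{p(i)}\sum_{l=0}^L\frac1{N_l}\sum_{j:\,I^{l,j}=i}\big(\delta_{X^{l,j}}-\delta_{\bar X^{l,j}}\big),
\]
where the negative atoms are absent for $l=0$. It estimates the law $\Gamma_i$ of $(X_1,\dots,X_R)$ under $Q$ with $X_0\sim\mu_i$. These measures will be applied to product functions $F=g_1\otimes\dots\otimes g_k$ of the first $k\le R$ coordinates.

\subsection{Compression of the Library}

Summing over the library would cost at least $\eps^{-2}$, so a shorter rule is prepared. Let $\ell$ be the least integer for which $\bar N=D^{d\ell}$ satisfies
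\begin{equation}\label{eq:Nbar}
\bar N^{1/2+1/d}\ge\Lambda^{3d+11}/\eps .
\end{equation}
Because $D\ge\eps^{-\theta/R'}$, the integer $\ell$ is bounded independently of $\eps$.

For $j\ge0$, partition $\sB$ into $D^{dj}$ congruent cubes, the partitions being nested. Let $\Pi_jg$ equal, on each cube, the value of $g$ at its centre, and let it vanish outside $\sB$. Set $\Pi_{-1}=0$. For $F=g_1\otimes\dots\otimes g_k$, with factors vanishing outside $\sB$, define
\[
F^\circ=\sum_{j_1+\dots+j_k\le\ell}(\Pi_{j_1}-\Pi_{j_1-1})g_1\otimes\dots\otimes(\Pi_{j_k}-\Pi_{j_k-1})g_k .
\]
There are boundedly many summands, and each is a step function on at most $\bar N$ products of cubes. The $\widehat\Gamma_i$-masses of these products are tabulated, for all $i$ and all $k\le R$.

Next regard $\widehat\Gamma_i$ as a list of weighted atoms, and let $V_i\le2(L+1)/p(i)$ be the sum of the absolute weights. Draw $\bar N$ atoms $\xi_{i,j}$ independently, with probabilities proportional to the absolute weights, and record their signs $\sigma_{i,j}$. The compressed rule is
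\begin{equation}\label{eq:rule}
\widetilde\Gamma_i(F)=\widehat\Gamma_i(F^\circ)+\frac{V_i}{\bar N}\sum_{j=1}^{\bar N}\sigma_{i,j}\,(F-F^\circ)(\xi_{i,j}),
\end{equation}
or $0$ if the list is empty. Given the tables, it is evaluated in $\cO(\bar N)$ operations. The library may now be discarded.

\subsection{The Filter}

Introduce a cut-off and the hat functions of the grid,
\[
\chi(x)=\min\{1,(D+1-|x|_\infty)_+\},\qquad
\psi_z(x)=\prod_{k=1}^d(1-\Lambda|x_k-z_k|)_+\quad(z\in\sZ),
\]
together with $\psi_\num=\varphi$ and $\psi_\den=1$. At each time $m\ge1$ the following steps are performed.

\begin{itemize}
\item[(i)] For $t=m$, $(t-R)_+\le s<t$, $i\in\sZ_*$ and $j\in\sZ\cup\{\num,\den\}$, compute and store
\[
\widehat A_{s,t}(i,j)=\widetilde\Gamma_i\big(\chi G_{s+1}\otimes\dots\otimes\chi G_{t-1}\otimes\chi G_t\psi_j\big).
\]
\item[(ii)] Let $m_0=(m-\Lambda)_+$. Put $\sI_{m_0}=\{*\}$, $\sI_t=\sZ$ for $m_0<t<m$, and $\sI_m=\{\num,\den\}$. For $m_0\le s<t\le m$ with $t-s\le R$, restrict the stored array $\widehat A_{s,t}$ to an $\sI_s\times\sI_t$ matrix, and compute the memory kernels
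\[
\widehat H_{s,t}=\widehat A_{s,t}-\sum_{s<k<t}\widehat A_{s,k}\widehat H_{k,t}.
\]
\item[(iii)] Starting from $\widehat U_{m_0}=1$, compute the row vectors
\[
\widehat U_t=\sum_{s=m_0\vee(t-R)}^{t-1}\widehat U_s\widehat H_{s,t},\qquad m_0<t\le m .
\]
\item[(iv)] Return $\heta^{\rm ML}_m(\varphi)$, the point of $[-1,1]$ nearest to $\widehat U_m(\num)/\widehat U_m(\den)$. Return $0$ if the denominator vanishes.
\end{itemize}

\section{Theoretical Results}\label{sec:theory}

Two conditions are placed on the exact kernel.

\begin{asn}[Mutation]\label{a:mut}
For every $q\ge0$ there is a $C$ such that $\|Qf\|_{q,1}\le C\|f\|_q$ for all measurable $f$.
\end{asn}

For $q=0$ this is the mutation assumption of \cite{JKLZ}, imposed on $Q$ alone. The second condition is needed only for uniformity in time.

\begin{asn}[Recurrence]\label{a:rec}
The kernel $Q$ has a Lebesgue density $Q(x,x')$ which is bounded on $\bbR^{2d}$ and bounded away from zero on compact sets. There is a $\lambda\in(0,1)$ such that, for every $q\ge1$, $Qw^q\le\lambda^qw^q+C_q$ with $C_q<\infty$.
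\end{asn}

Under Assumption~\ref{a:rec}, $q_0$ is chosen so that $c^2\lambda^{q_0}\le1/4$. Otherwise $q_0=1$.

\subsection{Main Result}

The complexity theorem is given first, followed by its application to diffusions and by the error estimate on which it rests. Expectations refer to the randomness of the offline stage.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:g}, \ref{a:rates} and \ref{a:mut} hold, and let $0<\delta\le1/(d+2)$. The offline stage costs at most $C\,\cC(\eps)$, with $\cC(\eps)$ as in Table~\ref{tab}. The online stage involves no simulation and costs at most $C\eps^{-2d/(d+2)-\delta}$ per observation. Moreover, for $\eps\in(0,1/2)$ and $\|\varphi\|_{0,1}\le1$:
\begin{itemize}
\item[\rm(a)] if Assumption~\ref{a:rec} holds, then for every sequence of observations
\[
\sup_{m\ge1}\bbE\Big[\big(\heta_m^{\rm ML}(\varphi)-\heta_m(\varphi)\big)^2\Big]\le C\eps^2 ;
\]
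\item[\rm(b)] without Assumption~\ref{a:rec}, the same bound holds for $m\le R$. Any fixed horizon is thus covered by enlarging $R$, and the constants then depend on that horizon.
\end{itemize}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}
\hline
Case & Paid once: $\cC(\eps)$ & Paid per observation\\ \hline\hline
$\beta>\gamma$ & $\cO(\eps^{-2})$ & $\cO(\eps^{-2d/(d+2)-\delta})$\\ \hline
$\beta=\gamma$ & $\cO(\eps^{-2}\log(\eps)^2)$ & $\cO(\eps^{-2d/(d+2)-\delta})$\\ \hline
$\beta<\gamma$ & $\cO(\eps^{-2-(\gamma-\beta)/\alpha})$ & $\cO(\eps^{-2d/(d+2)-\delta})$\\ \hline
\end{tabular}
\caption{Costs in Theorem~\ref{thm:main}. The MLPF of \cite{JKLZ} pays the middle column, with $\beta/2$ in place of $\beta$, at every observation.}
\label{tab}
\end{table}

\begin{proof}
By \eqref{eq:sizes} and the minimality of $\ell$,
\[
\bar N\le D^d(\Lambda^{3d+11}/\eps)^{2d/(d+2)}\le C\Lambda^{6d+23}\eps^{-2d/(d+2)}.
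\]
Step (i) costs $C(\#\sZ)^2\bar N$, and steps (ii)--(iv) cost $C\Lambda(\#\sZ)^3$. Both are at most $C\Lambda^{8d+25}\eps^{-2d/(d+2)}$, which gives the online bound.

The library costs $C\,\cC(\eps)$ by \eqref{eq:mlmc}. Each of its atoms updates a bounded number of table entries. Discrete distributions are sampled by the alias method \cite{Vose}, with linear set-up time and constant time per draw. Initializing the tables and drawing the $\xi_{i,j}$ costs $C\#\sZ\,\bar N\le C\eps^{-2}$. This gives the offline bound.

The error never exceeds $2$, so $\eps$ may be assumed small.

(a) For $m\le\Lambda$ the claim is Theorem~\ref{thm:window} below. For $m>\Lambda$, the output is the one produced at time $\Lambda$ from the likelihoods $G_{m_0+1},\dots,G_m$. By Theorem~\ref{thm:window}, it is within $C\eps$ in $\mathbb L_2$ of the filter restarted from $\mu$ at time $m_0$. By Lemma~\ref{lem:stab}(a) and (c), that filter differs from $\heta_m(\varphi)$ by at most $C\rho^\Lambda\le C\eps$.

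(b) If $m\le R\le\Lambda$, no memory kernel is omitted, and steps (ii)--(iii) give $\widehat U_m=\widehat A_{0,m}$. Apply Lemma~\ref{lem:lib}, with $q=0$ and $u$ the indicator of $*$, and Lemma~\ref{lem:cmp}. For $j\in\{\num,\den\}$ they give
\[
\bbE\big[|\widehat U_m(j)-\mu T_1\cdots T_m\psi_j|^2\big]^{1/2}\le C\eps+C\,\bbP\big(\max_{k\le m}|X_k|>D\big).
\]
By Markov's inequality the probability is at most $CD^{-R'/\theta}\le C\eps$. The exact denominator is at least $c^{-m}$, so the error of the clipped ratio is at most $4c^m$ times the sum of the errors in numerator and denominator.
\end{proof}

Apart from moment bounds, part (b) uses Assumptions~\ref{a:rates}(i) and \ref{a:mut} only for bounded test functions, as in \cite{JKLZ}.

\begin{cor}\label{cor:euler}
Let the signal be \eqref{eq:sde}, discretized by the Euler scheme with common Brownian increments across levels. Under Assumptions~\ref{a:sde} and \ref{a:g}, an MSE of $\cO(\eps^2)$ is attained at each of the times $1,\dots,n$ at total cost
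\[
\cO\big(\eps^{-2}\log(\eps)^2+n\,\eps^{-2d/(d+2)-\delta}\big),
\]
with constants independent of $n$ and of the data. The logarithm is absent if $b$ is constant and $a\in C^2$ has bounded second derivatives.
\end{cor}

\begin{proof}
On bounded time intervals, the diffusion and the Euler scheme started at $x$ have $\mathbb L_r$-norms at most $Cw(x)$. Their difference has $\mathbb L_r$-norm at most $Ch_l^{\beta/2}w(x)$, where $\beta=1$ in general and $\beta=2$ in the second case \cite[Ch.~10]{KP}, \cite[Ch.~7]{Pages}. With the Cauchy--Schwarz inequality, this gives Assumption~\ref{a:rates} for $\alpha=\beta/2$ and $\gamma=\kappa=1$.

Let $\Phi$ be the time-one flow of $\dot x=a(x)$. For Lipschitz coefficients with $bb^T$ bounded and uniformly positive definite, \cite[Theorem 1.2(i)--(ii) and Remark 1.3]{MPZ} state that
\[
Q(x,x')\ge C^{-1}e^{-C|\Phi(x)-x'|^2},\qquad Q(x,x')+|\nabla_xQ(x,x')|\le Ce^{-|\Phi(x)-x'|^2/C}.
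\]
By Assumption~\ref{a:sde}, $|\Phi(x)|\le e^{-\lambda_1}|x|+C$. Integrating the upper bound against $w^q$ gives Assumption~\ref{a:mut}. Minkowski's inequality gives $(Qw^q)^{1/q}\le e^{-\lambda_1}w+C$ for each $q\ge1$, so Assumption~\ref{a:rec} holds with $\lambda=e^{-\lambda_1/2}$.
\end{proof}

The underlying estimate is proved in Appendix~\ref{app:l2}.

\begin{theorem}\label{thm:window}
Under Assumptions~\ref{a:g}, \ref{a:rates}, \ref{a:mut} and \ref{a:rec}, for $\|\varphi\|_{0,1}\le1$ and $1\le m\le\Lambda$,
\[
\bbE\big[(\heta_m^{\rm ML}(\varphi)-\heta_m(\varphi))^2\big]\le C\eps^2 .
\]
\end{theorem}

\subsection{Optimality}

A \emph{black-box} algorithm is a randomized, possibly adaptive, algorithm that learns about the dynamics only through draws from $Q^0$ and the $M^l$, and about the data only through point values of the $G_t$. The filter of Section~\ref{sec:alg} is of this kind. The next result is proved in Appendix~\ref{app:lower}.

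\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $\alpha\ge\beta/2>0$ and $\gamma>0$, and let $\varphi(x)=\max\{-1,\min\{1,x_1\}\}$. There is a class of models, satisfying Assumptions~\ref{a:g}, \ref{a:rates}, \ref{a:mut} and \ref{a:rec} with common constants, for which the following holds for all small $\eps$ and all $n\ge1$. If a black-box algorithm has MSE at most $\eps^2$ at times $1,\dots,n$ throughout the class, then
\begin{itemize}
\item[\rm(a)] for some model, its expected simulation cost is at least $\cC(\eps)/C$;
\item[\rm(b)] for some model, its expected number of likelihood evaluations is at least $n\eps^{-2d/(d+2)}/C$.
\end{itemize}
\end{theorem}

\section{Conclusions}

Filtering an arbitrarily long record has been shown to need no more simulation, up to a constant, than computing one expectation by MLMC. Up to $\delta$, the remaining work per observation is that of integrating one Lipschitz function.

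These are complexity statements about a new estimator, and they do not improve the variance of the coupled resampling scheme of \cite{JKLZ}. The constants grow rapidly with $d$ and $1/\delta$, and no numerical experiments are reported. Reusing the library requires time-homogeneous dynamics, as in \eqref{eq:sde}. It remains open here whether $\delta$ can be removed, and whether likelihoods that are not bounded below can be treated.

\appendix

\section{Stability of the Filter}

Write $\pi_t=\heta_t$, with $\pi_0=\mu$. Let $\zeta_t=\pi_{t-1}T_t1\in[c^{-1},c]$, $\bar T_t=T_t/\zeta_t$ and $\bar T_{s,t}=\bar T_{s+1}\cdots\bar T_t$, with $\bar T_{t,t}$ the identity. Then $\pi_s\bar T_{s,t}=\pi_t$ and $c^{-2}Q\le\bar T_t\le c^2Q$. Results of the following type are known under multiplicative drift conditions \cite{Whiteley}. A proof for polynomial weights is included, using the two-norm device of \cite{HM}.

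\begin{lem}\label{lem:stab}
Assume \ref{a:g} and \ref{a:rec}, and let $q\ge q_0$. There are $C<\infty$ and $\rho\in(0,1)$ such that, for $0\le s\le t$:
\begin{itemize}
\item[\rm(a)] $\pi_t(w^q)\le C$;
\item[\rm(b)] $\|\bar T_{s,t}f\|_q\le C\|f\|_q$, and $\|\bar T_{s,t}f\|_q\le C\rho^{t-s}\|f\|_q$ if $\pi_t(f)=0$;
\item[\rm(c)] if $\pi'_t$ is the filter with the same likelihoods and initial law $\pi_0'$, then $|\pi'_t(\varphi)-\pi_t(\varphi)|\le C\rho^t\|\varphi\|_0$, where $C$ also depends on an upper bound for $\pi_0'(w^q)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The drift condition gives $\pi_t(w^q)\le\frac14\pi_{t-1}(w^q)+c^2C_q$, and the claim follows.

Consequently there is a ball $E_0$ with $\pi_t(E_0)\ge1/2$ for all $t$. For $t\ge1$, the density of $\pi_t=\pi_{t-1}\bar T_t$ is then bounded above, and bounded below on every ball, uniformly in $t$. Also, (a) with exponent $q+1$ shows that $\sup_t\pi_t(w^q1_{E^c})\to0$ as the ball $E$ grows.

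(b) There is a ball $E_1$ such that $c^2Q(w^q1_{E_1^c})\le\frac12w^q$. Indeed, where $w^q\ge4c^2C_q$ this follows from the drift condition. On the remaining bounded set it follows, for large $E_1$, from $Q(w^q1_{E_1^c})\le Qw^{q+1}/\inf_{E_1^c}w$. The density bounds give $c^2Q(|f|1_{E_1})\le C_0\pi_t(|f|)$ for some $C_0$. Hence
\begin{equation}\label{eq:LY}
\|\bar T_tf\|_q\le\tfrac12\|f\|_q+C_0\pi_t(|f|),\qquad \pi_{t-1}(|\bar T_tf|)\le\pi_t(|f|).
\end{equation}
Iteration gives $\|\bar T_{s,t}f\|_q\le\|f\|_q+2C_0\pi_t(|f|)\le C\|f\|_q$.

Now let $\pi_t(f)=0$, so that $\pi_t(f^\pm)=\frac12\pi_t(|f|)$. Choose a ball $E_2$ with $\sup_t\pi_t(w^q1_{E_2^c})\le1/(16C_0)$. By the density bounds there is an $\omega\in(0,1)$ such that, on $E_0$,
\[
\bar T_tf^\pm\ge\omega\,\pi_t(f^\pm1_{E_2})\ge\omega\Big(\tfrac12\pi_t(|f|)-\frac{\|f\|_q}{16C_0}\Big).
\]
Since $|\bar T_tf|=\bar T_t|f|-2\min\{\bar T_tf^+,\bar T_tf^-\}$ and $\pi_{t-1}(E_0)\ge1/2$,
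\[
\pi_{t-1}(|\bar T_tf|)\le\Big(1-\frac\omega2\Big)\pi_t(|f|)+\frac{\omega}{16C_0}\|f\|_q .
\]
Multiplying by $4C_0/\omega$ and adding the first inequality of \eqref{eq:LY} yields
\[
\|\bar T_tf\|_q+\frac{4C_0}\omega\pi_{t-1}(|\bar T_tf|)\le\Big(1-\frac\omega4\Big)\Big(\|f\|_q+\frac{4C_0}\omega\pi_t(|f|)\Big).
\]
This can be iterated because $\pi_{t-1}(\bar T_tf)=0$. So (b) holds with $\rho=1-\omega/4$.

(c) Let $t\ge1$ and $g=\bar T_{1,t}1$. Then $\pi_1(g)=1$ and $\|g\|_q\le C$, so $\pi_1(g1_E)\ge1/2$ for a fixed large ball $E$. Hence $\int_Eg\,dx\ge1/C$. The density of $\pi_0'\bar T_1$ is bounded below on $E$, and therefore $\pi_0'\bar T_{0,t}1\ge1/C$. It remains to apply (b) to the numerator in
\[
\pi_t'(\varphi)-\pi_t(\varphi)=\frac{\pi_0'\bar T_{0,t}(\varphi-\pi_t(\varphi))}{\pi_0'\bar T_{0,t}1}.\qedhere
\]
\end{proof}

\section{Errors of the Offline Stage}

\begin{lem}\label{lem:lib}
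Assume \ref{a:rates} and \ref{a:mut}. Let $q\ge0$, $r\ge2$, $k\le R$, and $F=g_1\otimes\dots\otimes g_k$ with $\|g_j\|_{0,1}\le1$ for $j<k$ and $\|g_k\|_{q,1}\le1$. For any deterministic $u:\sZ_*\to\bbR$,
\[
\bbE\Big[\Big|\sum_iu(i)(\widehat\Gamma_i-\Gamma_i)(F)\Big|^r\Big]^{1/r}\le C\eps\,\Xi,\qquad
\Xi=\Big(\sum_ip(i)\Big|\frac{u(i)w(i)^{q+\kappa}}{p(i)}\Big|^r\Big)^{1/r}.
\]
\end{lem}

\begin{proof}
One has $\sum_iu(i)\widehat\Gamma_i(F)=\sum_lN_l^{-1}\sum_jY^{l,j}$, with independent terms
\[
Y^{l,j}=\frac{u(I^{l,j})}{p(I^{l,j})}\big(F(X^{l,j})-F(\bar X^{l,j})\big),
\]
where $F(\bar X^{0,j})$ is read as $0$. Changing one factor at a time shows that
\[
|F(x)-F(\bar x)|\le(w(x_k)\vee w(\bar x_k))^q\sum_{j\le k}|x_j-\bar x_j|.
\]
Condition on the starting point, and use the Cauchy--Schwarz inequality and Assumption~\ref{a:rates}(i)--(ii). This gives $\bbE[|Y^{l,j}|^r]^{1/r}\le Ch_l^{\beta/2}\Xi$ for $l\ge1$. For $l=0$ the same bound follows from $|F(x)|\le w(x_k)^q$. By the Marcinkiewicz--Zygmund and Minkowski inequalities and \eqref{eq:mlmc}, the centred sum has $\mathbb L_r$-norm at most $C\Xi(\sum_lh_l^\beta/N_l)^{1/2}\le C\eps\Xi$.

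The mean of $\widehat\Gamma_i$ telescopes to the path law under $Q^L$. Let $f_k=g_k$ and $f_j=g_jQf_{j+1}$, so that $\|f_j\|_{q,1}\le C$ by Assumption~\ref{a:mut}. Regarding the $g_j$ as multiplication operators,
\[
\bbE[\widehat\Gamma_i(F)]-\Gamma_i(F)=\sum_{j=1}^k\mu_i(Q^Lg_1)\cdots(Q^Lg_{j-1})(Q^L-Q)f_j .
\]
By Assumption~\ref{a:rates}(i), its absolute value is at most $C\eps w(i)^{q+\kappa}$. Finally, $\sum_i|u(i)|w(i)^{q+\kappa}\le\Xi$ by Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:cmp}
Let $k\le R$ and $F=g_1\otimes\dots\otimes g_k$, where each $g_j$ vanishes outside $\sB$ and $\|g_j\|_{0,1}\le1$. Then for all $i\in\sZ_*$,
\[
\bbE\big[|\widetilde\Gamma_i(F)-\widehat\Gamma_i(F)|^4\big]^{1/4}\le C\eps\Lambda^{-2d-8}.
\]
\end{lem}

\begin{proof}
Since $D\ge2$, the cubes of the $j$th partition have side at most $3D^{1-j}$. For each factor $g$, it follows that $\Pi_jg\to g$ uniformly and $\|(\Pi_j-\Pi_{j-1})g\|_0\le CD^{2-j}$. As $\ell$ is bounded,
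\[
\sup|F-F^\circ|\le CD^{2k}\sum_{j>\ell}(j+1)^kD^{-j}\le CD^{2R-\ell}\le C\Lambda\bar N^{-1/d}.
\]
Given the library, the second term of \eqref{eq:rule} is an average of $\bar N$ independent variables with mean $\widehat\Gamma_i(F-F^\circ)$, each bounded by $V_i\sup|F-F^\circ|$. By \eqref{eq:sizes}, $V_i\le C\Lambda^{d+2}$. The $\mathbb L_4$-error is therefore at most $C\Lambda^{d+3}\bar N^{-1/2-1/d}$, and \eqref{eq:Nbar} completes the proof.
\end{proof}

\section{$\mathbb L_2$-Error}\label{app:l2}

The hypotheses of Theorem~\ref{thm:window} are in force, so $m\le\Lambda$ and $m_0=0$. As before, $\eps$ may be taken small.

\subsection{Cut-Off and Interpolation}

Let $S_tf=\bar T_t(\chi f)$, $S_{s,t}=S_{s+1}\cdots S_t$ and $Pf=\sum_{z\in\sZ}f(z)\psi_z$. Then $0\le S_t\le\bar T_t$, and for each $q\ge0$
\begin{equation}\label{eq:SP}
\begin{gathered}
\|S_tf\|_{q,1}\le C\|\chi f\|_q,\qquad \|Pf\|_q\le C\|f\|_q,\\
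\|\chi(f-Pf)\|_0\le C\Lambda^{-1}\|f\|_{0,1},\qquad \|\chi Pf\|_{q,1}\le C\|f\|_{q,1}.
\end{gathered}
\end{equation}
The first bound follows from Assumption~\ref{a:mut}. The next two hold because $\sum_z\psi_z\le1$, with equality on $\sB$, and $\psi_z(x)=0$ unless $|x-z|_\infty<1/\Lambda$. For the last, note that on a grid cell in $\sB$ each partial derivative of $Pf$ is a convex combination of difference quotients of $f$ along edges of that cell. Hence $|\nabla(\chi Pf)|\le C\|f\|_{q,1}w^q$ almost everywhere. This may be integrated along segments, since $w$ is convex.

Put $\bar\varphi=\varphi-\pi_m(\varphi)$, $q'=R'(1+1/\theta)$ and $q_1=q_0+q'$.

\begin{lem}\label{lem:cut}
One has $|\mu S_{0,m}1-1|+|\mu S_{0,m}\bar\varphi|\le C\eps$, and $\|S_{t,m}\bar\varphi\|_{q_1}\le C(\rho^{m-t}+\eps)$ for $0\le t\le m$.
\end{lem}

\begin{proof}
For $\|f\|_0\le2$,
\[
\bar T_{t,m}f-S_{t,m}f=\sum_{k=t+1}^mS_{t,k-1}\bar T_k\big((1-\chi)\bar T_{k,m}f\big).
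\]
Here $0\le1-\chi\le(w/D)^{q'}$, and $|\bar T_{k,m}f|\le Cw^{q_0}$ by Lemma~\ref{lem:stab}(b). The $k$th term is thus bounded in absolute value by $CD^{-q'}\bar T_{t,k}w^{q_1}\le CD^{-q'}w^{q_1}$. There are at most $\Lambda$ terms, and $D^{q'}\ge\Lambda/\eps$. Therefore $\|\bar T_{t,m}f-S_{t,m}f\|_{q_1}\le C\eps$. Take $f=1$ and $f=\bar\varphi$, and use $\mu\bar T_{0,m}=\pi_m$ and Lemma~\ref{lem:stab}(b).
\end{proof}

\subsection{The Exact Recursion}

For \emph{all} $0\le s<t\le m$, define the $\sI_s\times\sI_t$ matrix
\[
A_{s,t}(i,j)=\mu_iS_{s,t}\psi_j .
\]
Let $\bA$ be the strictly upper triangular block matrix with these blocks. Put $\bU=I+\bA$ and $\bH=I-\bU^{-1}$, with blocks $U_{s,t}$ and $H_{s,t}$. Since $\bA$ is nilpotent,
\begin{equation}\label{eq:poly}
H_{s,t}=\sum_{k\ge1}(-1)^{k-1}\sum_{s=t_0<\dots<t_k=t}A_{t_0,t_1}\cdots A_{t_{k-1},t_k}.
\end{equation}
For a matrix, $\|\cdot\|$ denotes the largest absolute row sum.

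\begin{lem}\label{lem:memory}
One has $\|\bU\|\le C\Lambda^2$, and $\|A_{s,t}\|\le C$ when $t-s\le R$. Moreover, for every $s$,
\[
\sum_{t>s+R}\|H_{s,t}\|\le C\Lambda^{-R}.
\]
\end{lem}

\begin{proof}
As $\sum_{j\in\sI_t}|\psi_j|\le2$, row $i$ of $A_{s,t}$ has absolute sum at most $2\mu_i\bar T_{s,t}1$. This is at most $2c^{2(t-s)}$. By Lemma~\ref{lem:stab}(b) and \eqref{eq:sizes}, it is also at most $Cw(i)^{q_0}\le C\Lambda$. The first two claims follow.

The key identity is
\[
H_{s,t}(i,j)=\mu_iS_{s+1}(I-P)S_{s+2}(I-P)\cdots(I-P)S_t\psi_j .
\]
To verify it, expand the product. Choosing $-P$ at the times $t_1<\dots<t_{k-1}$, and $I$ at all others, gives the corresponding term of \eqref{eq:poly}.

By \eqref{eq:SP}, $\|\chi(I-P)S_kf\|_0\le C_1\Lambda^{-1}\|\chi f\|_0$ for a constant $C_1$. Apply this repeatedly, starting from $f=\sum_jv_j\psi_j$ with $\max_j|v_j|\le1$. The result is
\[
\|H_{s,t}\|\le2c^2(C_1/\Lambda)^{t-s-1}.
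\]
For small $\eps$ one has $\Lambda\ge2C_1$, and the last claim follows by summation.
\end{proof}

\subsection{The First-Order Error}

For the analysis, divide each computed matrix $\widehat A_{s,t}$ by $\zeta_{s+1}\cdots\zeta_t$. This divides $\widehat H_{s,t}$ by the same number and $\widehat U_t$ by $\zeta_1\cdots\zeta_t$, so the output is unchanged. Since the dynamics are time-homogeneous, for $t-s\le R$ one then has
\[
A_{s,t}(i,j)=\Gamma_i(F),\qquad \widehat A_{s,t}(i,j)=\widetilde\Gamma_i(F),\qquad
F=\frac{\chi G_{s+1}\otimes\dots\otimes\chi G_t\psi_j}{\zeta_{s+1}\cdots\zeta_t}.
\]
Let $\Delta'$ and $\Delta''$ be the block matrices with entries $\widehat\Gamma_i(F)-\Gamma_i(F)$ and $\widetilde\Gamma_i(F)-\widehat\Gamma_i(F)$ for $0<t-s\le R$, and zero elsewhere. Put $\Delta=\Delta'+\Delta''$.

These matrices have at most $C\Lambda(\#\sZ)^2\le C\Lambda^{2d+3}$ non-zero entries, and $\|\psi_j\|_{0,1}\le C\Lambda$. Lemma~\ref{lem:lib}, with $q=0$ and $u$ the indicator of $i$, bounds the $\mathbb L_4$-norm of an entry of $\Delta'$ by $C\eps\Lambda w(i)^\kappa/p(i)\le C\eps\Lambda^{d+3}$. Lemma~\ref{lem:cmp} bounds that of an entry of $\Delta''$ by $C\eps\Lambda^{-2d-7}$. Summing over the entries,
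\begin{equation}\label{eq:crude}
\bbE[\|\Delta\|^4]^{1/4}\le C\eps\Lambda^{3d+6},\qquad \bbE[\|\Delta''\|^4]^{1/4}\le C\eps\Lambda^{-4}.
\end{equation}
The first of these bounds loses powers of $\Lambda$. It suffices for quadratic terms, but the term linear in $\Delta'$ needs a finer argument.

Let $\widehat\bH$ have the blocks $\widehat H_{s,t}$ for $0<t-s\le R$, and zero blocks elsewhere. By step (ii), these blocks are given by \eqref{eq:poly} with $A+\Delta'+\Delta''$ in place of $A$. Expand that expression, and let $\Theta_1$ collect the terms with exactly one factor $\Delta'$ and no factor $\Delta''$. Let $v$ be the column vector on $\sI_m$ with $v_\num=1$ and $v_\den=-\pi_m(\varphi)$, so that $\sum_jv_j\psi_j=\bar\varphi$.

\begin{lem}\label{lem:first}
$\bbE\big[|(\bU\Theta_1\bU)_{0,m}v|^2\big]^{1/2}\le C\eps$.
\end{lem}

\begin{proof}
The quantity to be bounded is $\sum_{0<t-s\le R}U_{0,s}(\Theta_1)_{s,t}U_{t,m}v$. For each $t$, it contains a bounded number of terms $\pm u\Delta'_{s',t'}v'$ with $t-R\le s\le s'<t'\le t$. Here $u$ is $U_{0,s}$ followed by blocks of $\bA$ leading from $s$ to $s'$. Likewise, $v'$ is $U_{t,m}v$ preceded by blocks leading from $t'$ to $t$. Both vectors are deterministic.

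\emph{The left vector.} The claim is that
\begin{equation}\label{eq:left}
\sum_iu(i)^2w(i)^{2(q_1+\kappa)}/p(i)\le C .
\end{equation}
If $s'=0$, then $u$ is the indicator of $*$ and this is clear. Otherwise $u(z)=\nu S_{s'}\psi_z$ for a positive measure $\nu$. If $s'=s$, then $\nu=\mu S_{0,s-1}\le\pi_{s-1}$. If $s'>s$, then $\nu$ arises from $\mu S_{0,s}\le\pi_s$ by applying at most $2R$ of the operators $S_k$ and $P$.

In both cases, Lemma~\ref{lem:stab}(a) and \eqref{eq:SP} give $\nu(w^q)\le C$ for each fixed $q$. Hence $\sum_zu(z)w(z)^q=\nu S_{s'}Pw^q\le C$. The measure $\nu S_{s'}$ has a bounded density and $\int\psi_z\,dx=\Lambda^{-d}$, so $0\le u(z)\le C\Lambda^{-d}$. By \eqref{eq:sizes}, $u(z)/p(z)\le Cw(z)^{d+1}$, and \eqref{eq:left} follows.

\emph{The right vector.} Let $f=\sum_jv'_j\psi_j$. The claim is that
\begin{equation}\label{eq:right}
\|\chi f\|_{q_1,1}\le C(\rho^{m-t}+\eps).
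\end{equation}
If $t'=m$, then $t=m$ and $f=\bar\varphi$, so this is clear. Otherwise $f=PS_{t'+1}g$ for some function $g$. If $t'=t$, then $g=S_{t+1,m}\bar\varphi$. If $t'<t$, then $g$ arises from $S_{t,m}\bar\varphi$ by applying at most $2R$ of the operators $S_k$ and $P$. In both cases, Lemma~\ref{lem:cut} and \eqref{eq:SP} give $\|g\|_{q_1}\le C(\rho^{m-t}+\eps)$. The first and last bounds of \eqref{eq:SP} now give \eqref{eq:right}.

By linearity,
\[
u\Delta'_{s',t'}v'=\frac1{\zeta_{s'+1}\cdots\zeta_{t'}}\sum_iu(i)(\widehat\Gamma_i-\Gamma_i)\big(\chi G_{s'+1}\otimes\dots\otimes\chi G_{t'}f\big).
\]
Lemma~\ref{lem:lib} with $r=2$ and $q=q_1$, together with \eqref{eq:left} and \eqref{eq:right}, bounds its $\mathbb L_2$-norm by $C\eps(\rho^{m-t}+\eps)$. Minkowski's inequality, which requires no independence between times, gives the total $C\eps(1+\Lambda\eps)\le C\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

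Let $\Theta=\widehat\bH-\bH$ and $\widehat\bU=(I-\widehat\bH)^{-1}$. By step (iii), the $(0,m)$ block of $\widehat\bU$ is $\widehat U_m$. Since $\bU=(I-\bH)^{-1}$,
\begin{equation}\label{eq:res}
\widehat\bU=\bU+\bU\Theta\widehat\bU=\bU+\bU\Theta\bU+\bU\Theta\bU\Theta\widehat\bU .
\end{equation}
Let $\Omega_0=\{\|\Delta\|\le\Lambda^{-5}\}$. By \eqref{eq:sizes}, $\Lambda^{6d+22}\le C/\eps$. Markov's inequality and \eqref{eq:crude} therefore give
\begin{equation}\label{eq:bad}
\bbP(\Omega_0^c)\le C\eps^4\Lambda^{12d+44}\le C\eps^2 .
\end{equation}

On $\Omega_0$, expand \eqref{eq:poly} for $t-s\le R$, and use Lemma~\ref{lem:memory} both for those blocks and for the omitted ones. This yields
\[
\|\Theta\|\le C(\|\Delta\|+\Lambda^{-R})\le C\Lambda^{-5},\qquad
\|\Theta-\Theta_1\|\le C(\|\Delta''\|+\|\Delta\|^2+\Lambda^{-R}).
\]
For small $\eps$ it follows that $\|\bU\|\|\Theta\|\le1/2$. By \eqref{eq:res}, $\|\widehat\bU\|\le2\|\bU\|$ and $\|\widehat\bU-\bU\|\le C/\Lambda$. Since $U_{0,m}(*,\den)=\mu S_{0,m}1\ge1-C\eps$, one has $\widehat U_m(\den)\ge1/2$ on $\Omega_0$.

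Clipping does not increase the error, and $|U_{0,m}v|=|\mu S_{0,m}\bar\varphi|\le C\eps$ by Lemma~\ref{lem:cut}. Hence, on $\Omega_0$, \eqref{eq:res} gives
\begin{align*}
|\heta_m^{\rm ML}(\varphi)-\heta_m(\varphi)|&\le2|\widehat U_mv|\\
&\le C\eps+2|(\bU\Theta_1\bU)_{0,m}v|+C\Lambda^4\|\Delta''\|+C\Lambda^6\big(\|\Delta\|^2+\Lambda^{-R}\big).
\end{align*}
By Lemma~\ref{lem:first} and \eqref{eq:crude}, the right-hand side has $\mathbb L_2$-norm at most
\[
C\big(\eps+\eps^2\Lambda^{6d+18}+\Lambda^{6-R}\big)\le C\eps,
\]
where $R\ge6+1/\theta$ was used. On $\Omega_0^c$ the error is at most $2$, and \eqref{eq:bad} completes the proof. \qed

\section{Lower Bounds}\label{app:lower}

Part (a) of Theorem~\ref{thm:lower} is a two-point testing argument, and part (b) adapts the bump construction of \cite{Bakhvalov}. The class consists of the models below, for all small $\eps$.

\begin{proof}[Proof of (a)]
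Let $L'$ be the largest integer with $h_{L'}^\alpha\ge18\eps$, and let $K'=\sum_{l\le L'}h_l^{(\beta-\gamma)/2}$. Since $L-L'$ is bounded, $K'\ge K(\eps)/C$. Put
\[
\tau_l=\frac{18\eps}{K'}h_l^{(\beta-\gamma)/2}1_{\{l\le L'\}},\qquad \vartheta_l=\sum_{j\le l}\tau_j .
\]
Two models, $\iota\in\{0,1\}$, are defined by $\mu=\delta_0$, $G_t\equiv1$ and
\[
Q^l(x,\cdot)=\cN(\iota\vartheta_le_1,I_d),\qquad Q(x,\cdot)=\cN(18\iota\eps e_1,I_d).
\]
Under $M^l$, the first coordinates of the pair are jointly normal with correlation $1-h_l^\beta/2$. The remaining coordinates coincide and are independent of these. Both $\tau_l$ and $18\eps-\vartheta_l$ lie in $[0,h_l^\alpha]$, and $h_l^\alpha\le h_l^{\beta/2}$. So the assumptions hold with constants independent of $\eps$.

The difference and the sum of the first coordinates are independent, with variances $h_l^\beta$ and $4-h_l^\beta$. For one draw at level $l\ge0$, the relative entropy between the two models is therefore at most
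\[
\tau_l^2h_l^{-\beta}+\vartheta_l^2\le C(\eps/K')^2h_l^{-\gamma}.
\]
Here $\vartheta_l\le(18\eps/K')h_l^{-\gamma/2}\sum_jh_j^{\beta/2}$ was used. Apply the chain rule to the first $k$ draws made by the algorithm, and let $k\to\infty$. The relative entropy between the two laws of the output is then at most $C(\eps/K')^2$ times the expected simulation cost under $\iota=0$.

For a standard normal $Z$ and $\vartheta\in[0,1]$, the derivative in $\vartheta$ of $\cN(\vartheta e_1,I_d)(\varphi)$ is $\bbP(|Z+\vartheta|<1)>1/3$. The two values of $\heta_1(\varphi)$ thus differ by at least $6\eps$. By Chebyshev's inequality, the output at time $1$ identifies $\iota$ with error probability at most $1/9$ under each model. By Pinsker's inequality, the relative entropy is at least $2(7/9)^2>1$. The expected cost is therefore at least $(K'/\eps)^2/C$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
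Take the dynamics of the model $\iota=0$, and write $\cN=\cN(0,I_d)$. Divide $[1,2]^d$ into $k^d$ congruent cubes, and let $g_j(x)$ be the distance from $x$ to the complement of the $j$th cube. Then $\cN(g_j)\ge k^{-d-1}/C$. For any signs $\sigma_{t,j}\in\{-1,1\}$, the functions
\[
G_t=1+\sum_j\sigma_{t,j}g_j
\]
satisfy Assumption~\ref{a:g} with $c=2$. Since $\cN(\varphi)=0$ and $\varphi=1$ on $[1,2]^d$,
\[
\heta_t(\varphi)=\frac{Y_t}{1+Y_t},\qquad Y_t=\sum_j\sigma_{t,j}\cN(g_j)\in[-\tfrac12,\tfrac12].
\]

Let the signs be independent and uniform, and let $n_t$ be the number of evaluations of $G_t$. An evaluation reveals at most one sign. Given the revealed signs and all randomness used by the algorithm, the other signs remain independent and uniform. The map $y\mapsto y/(1+y)$ has slope at least $4/9$ on $[-\frac12,\frac12]$. The conditional variance of $\heta_t(\varphi)$ is consequently at least $c_1(k^d-n_t)k^{-2d-2}$, for some $c_1>0$ depending only on $d$. Hence
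\[
\eps^2\ge c_1(k^d-\bbE n_t)k^{-2d-2}.
\]
Let $k$ be the largest integer with $c_1k^{-d-2}\ge2\eps^2$. Then $\bbE n_t\ge k^d/2\ge\eps^{-2d/(d+2)}/C$. Summing over $t\le n$ gives the bound on average over the signs, and so for at least one choice of them.
\end{proof}

\end{document}
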